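\documentclass[pre,aps,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bpf}{\beta_{\mathrm{pf}}}
\newcommand{\Kba}{K_{\mathrm{ba}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}

\title{Planted vertex cover problem on regular random graphs of large degree:\\ An isolated temperature of fast crystallization and its sharp degree threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study single-vertex flipping dynamics at fixed inverse temperature $\beta$ on the planted vertex cover ensemble of Fan and Zhou, for sufficiently large fixed degree $K$ and inter-group degree $\Kba\le K/20$. Let $T(\beta)$ be the mean first-passage time to the planted phase from the worst initial configuration. We prove that, with high probability, $T(\beta)$ is exponential in the number $N$ of vertices at every fixed $\beta$ other than the instability point $\bpf$ of the paramagnetic phase. At that point $T$ is polynomial if $K/\Kba\le\ln K-7\ln\ln K$, and exponential if $K/\Kba\ge\ln K$. The threshold for this dynamics is therefore $\Kba\sim K/\ln K$, far above the mean field value $2\sqrt{K-1}$. On the polynomial side we determine the relaxation time near $\bpf$ up to constant factors. It is $e^{N\Gamma(\beta)}/(|\beta-\bpf|+N^{-1/3})$, where the Bethe barrier $\Gamma(\beta)$ is of order $|\beta-\bpf|^3$. Hard-core Glauber dynamics on regular graphs can thus mix in polynomial time at an isolated fugacity, with exponentially slow mixing on both sides of it.
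\end{abstract}

\maketitle

\section{Introduction}

Planted optimization problems are a testing ground for the idea that a mean field free energy landscape decides when stochastic local search succeeds. Many of the rigorous results are negative, such as the failure of the Metropolis process on planted cliques~\cite{Jerrum,CMZ}. For sparse graphs, predictions of success often rest on the cavity method and on simulations~\cite{ART}. A bottleneck proves that a chain is slow. To prove that it is fast, one must also exclude every trap that the order parameter does not see.

Fan and Zhou~\cite{FZ} introduced a model in which the landscape makes an unusual prediction. A vertex cover $B$ is planted in a $K$-regular graph so that each of its vertices has exactly $\Kba$ neighbors in the complement $A$. In the supercooled region, belief propagation (BP) has a disordered symmetric (DS) fixed point, a canonically polarized (CP) one that describes the planted phase, and a microcanonically polarized (MP) one. When $\Kba^2\ge4(K-1)$, the DS and MP points meet at an inverse temperature $\bpf$. Fan and Zhou argued that local search is trapped below $\bpf$ and risks being trapped above it. Only one temperature would then lead safely to the planted phase.

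Here we decide this prediction for large $K$ and $\Kba\le K/20$, apart from a narrow window of degrees. We measure the mean first-passage time from the worst initial configuration. It is exponential at every $\beta\ne\bpf$. At $\bpf$ it is polynomial above the threshold $\Kba=(1+o(1))K/\ln K$ and exponential below it (Theorem~\ref{thm:main}). In particular, the special ensembles $\Kba^2=4(K-1)$ of large degree have no fast temperature in this sense. The cause is glassiness, whose early onset at large $K$ was noted in Ref.~\cite{FZ}. Above the threshold we also find the relaxation time near $\bpf$ up to constant factors (Theorem~\ref{thm:scaling}). It is of order $N^{1/3}$ in a window of width $N^{-1/3}$, and it crosses over to an Arrhenius law whose exponent is exactly the Bethe barrier.

The dynamics is the Glauber dynamics of the hard-core model with fugacity $\lambda=e^\beta$. We know of no earlier sequence of bounded-degree graphs on which this chain has an isolated fugacity of polynomial mixing. Uniqueness of the Gibbs measure can be nonmonotonic in $\lambda$ on infinite graphs~\cite{BHW}. The exponent $1/3$ also occurs at the spinodal point of the Potts model on the complete graph~\cite{Cuff}, where it marks the end of an interval of fast mixing. For the Ising model on random regular graphs, Ref.~\cite{CHK} finds the exponential rate of the annealed dynamics and bounds the quenched one.

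Our fugacities lie beyond the tree uniqueness threshold $\lambda\approx e/K$ and reach $(\ln K)^{-6}$. Rapid mixing beyond uniqueness on unplanted random regular graphs was proved for $\lambda=O(K^{-1/2})$ by Chen \emph{et al.}~\cite{CCCYZ}. G\"obel \emph{et al.}~\cite{GJMPPS} gave a short proof through the Bochner method of Ref.~\cite{KKO}. Other algorithms sample at larger $\lambda$ on these graphs~\cite{GZ}, and on bipartite graphs where Glauber dynamics is slow~\cite{KOT,NP}. The closest technique is that of Narang and Perkins~\cite{NP}, who write the hard-core measure as a Gaussian mixture of rapidly mixing quadratic tilts; see also Ref.~\cite{BB}. We use both the Bochner identity and this mixture. Two further ingredients are needed. To reach the sharp threshold, we use the second-order term of the identity to go beyond $\lambda\sim K^{-1/2}$. To treat the degenerate point $\bpf$, where an error of order $\sqrt N$ in the free energy could hide a trap, we compute the landscape of a single graph with a uniformly bounded error.

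Section~\ref{sec:model} defines the problem and states the theorems. Section~\ref{sec:mf} describes the landscape, and Sec.~\ref{sec:traps} constructs the traps. A stability criterion is proved in Sec.~\ref{sec:stab} and applied near $\bpf$ in Sec.~\ref{sec:fast}. Section~\ref{sec:out} lists what remains open. The random graph estimates are proved in two appendices.

\section{Planted vertex cover problem and local search dynamics}
\label{sec:model}

We abbreviate
\[
k=\Kba,\qquad \ell=K-k,\qquad \kappa=k/K,\qquad w=K/k,\qquad L=\ln K .
\]
Group $B$ has $n$ vertices and group $A$ has $\kappa n$, so $N=(1+\kappa)n$. Each vertex of $A$ has $K$ neighbors, all in $B$. Each vertex of $B$ has $k$ neighbors in $A$ and $\ell$ in $B$. The graph is uniform among simple graphs with these degrees. We fix $K$ and $k$ and let $n\to\infty$ through admissible values.

A vertex cover is described by its set $I$ of empty vertices, which is an independent set. The Gibbs measure is $\mu(I)=\lambda^{|I|}/Z$ with $\lambda=e^\beta$. As in Ref.~\cite{FZ}, $\beta$ is really a chemical potential and may be negative. With $M=n/K$, we put
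\[
a=|I\cap A|,\quad b=|I\cap B|,\qquad x=\frac a{\kappa n},\quad y=\frac bn,\qquad u=\frac aM=kx,\quad v=\frac bM=Ky .
\]
Let $F=F(I)$ be the set of \emph{free} vertices, those outside $I$ with no neighbor in $I$. Write $F_A=F\cap A$ and $F_B=F\cap B$.

Each vertex of $I$ leaves it at rate $1$, and each free vertex joins it at rate $\lambda$. This is the flipping dynamics of Ref.~\cite{FZ} in continuous time. For $\beta\le0$ the time unit is one sweep, and for $\beta>0$ it differs by a constant factor. Write $\nabla_if(I)=f(I+i)-f(I)$. The generator $\cL$ has Dirichlet form
\begin{equation}
\cE(f)=-\mu(f\cL f)=\sum_I\sum_{i\in F(I)}\mu(I+i)\,(\nabla_if(I))^2 .
\label{eq:dir}
\end{equation}
Let $\trel$ be the inverse spectral gap and $\tmix$ the total variation mixing time.

Call $I$ \emph{ordered} if $a\ge9b$ and $|I|\ge10N/K$. At least $90\%$ of its vertices then lie in $A$, although $A$ is less than $5\%$ of the graph. Let $T(\beta)$ be the mean time to reach an ordered configuration, maximized over the initial configuration. When $k^2\ge4(K-1)$, the instability point of Ref.~\cite{FZ} is
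\begin{equation}
e^{\bpf}=\frac{\theta_{\rm pf}}{(1-\theta_{\rm pf})^K},\qquad \theta_{\rm pf}=\frac2{k+\sqrt{k^2-4(K-1)}} .
\label{eq:bpf}
\end{equation}
For smaller $k$ we leave $\bpf$ undefined, and every $\beta$ counts as different from it.

\begin{theorem}
\label{thm:main}
There is an absolute constant $K_0$ with the following property. Fix $K\ge K_0$, $1\le k\le K/20$ and $\beta\in\mathbb R$. There is $c>0$ such that, with probability tending to one:
\begin{enumerate}
\item[(a)] If $\beta\ne\bpf$, then $T(\beta)\ge e^{cN}$. If also $\beta<\ln\ln K$, the same bound holds for the mean first-passage time from $\mu$ conditioned on zero magnetization, $|x-y|\le1/|A|$.
\item[(b)] If $K/k\ge\ln K$, then $T(\beta)\ge e^{cN}$ even when $\beta=\bpf$.
\item[(c)] If $K/k\le\ln K-7\ln\ln K$, then $T(\bpf)\le N^{4/3}\ln N$.
\end{enumerate}
\end{theorem}

Part (c) follows from a more precise statement. Let $\Gamma(\beta)=|\beta(f_{\rm MP}-f_{\rm DS})|$ be the Bethe barrier per vertex, given explicitly by Eq.~(\ref{eq:Gamma}), and put
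\begin{equation}
\tau_N(\beta)=\frac{e^{N\Gamma(\beta)}}{|\beta-\bpf|+N^{-1/3}} .
\end{equation}

\begin{theorem}
\label{thm:scaling}
Fix $K\ge K_0$ and $k$ with $20\le K/k\le\ln K-7\ln\ln K$. Then $\Gamma(\beta)/|\beta-\bpf|^3$ has a positive finite limit as $\beta\to\bpf$. There is $\delta>0$, and for every $\varepsilon>0$ there is $C$, such that the following holds with probability at least $1-\varepsilon$ for all large $N$. Simultaneously for all $|\beta-\bpf|\le\delta$, the ordered configurations have Gibbs probability $1-e^{-\Omega(N)}$, and
\begin{equation}
C^{-1}\tau_N\le\trel\le C\tau_N,\qquad\qquad C^{-1}\tau_N\le T(\beta),\ \tmix\le CN\tau_N .
\end{equation}
\end{theorem}

Below, $K$ is large and $N$ is large in terms of $K$. The symbols $c_0,C_0$ denote positive absolute constants. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on all fixed parameters but not on $N$. Constants may change from line to line. We write $o_K(1)$ for a quantity that tends to zero with $1/K$, uniformly in $k$.

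\section{Mean field free energy landscape}
\label{sec:mf}

\subsection{The Bethe function}

Let $Z_{a,b}$ count the independent sets with given $a$ and $b$. Expectations refer to the pairing model. It joins the $kn$ half-edges of $A$ to $kn$ half-edges of $B$ by a uniform bijection, and pairs the other $\ell n$ half-edges uniformly. The result is simple with probability bounded away from zero, and is then a sample of our ensemble. Unlikely events in the pairing model are therefore unlikely in the ensemble. Counting pairings gives
\[
\E Z_{a,b}=\binom{\kappa n}{a}\binom nb\,\frac{(kn-Ka)!\,(kn-kb)!}{(kn)!\,(kn-Ka-kb)!}\;\frac{(\ell n-\ell b)!\,(\ell n-2\ell b-1)!!}{(\ell n-2\ell b)!\,(\ell n-1)!!}.
\]
With $\eta(t)=t\ln t$, the exponential rate of $\lambda^{a+b}\E Z_{a,b}$ is $n\Phi(x,y)$, where
\begin{equation}
\begin{aligned}
\Phi(x,y)={}&\kappa\bigl[\beta x-\eta(x)+(K-1)\eta(1-x)\bigr]+\beta y-\eta(y)+(K-1)\eta(1-y)\\
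&-k\,\eta(1-x-y)-\tfrac\ell2\,\eta(1-2y).
\end{aligned}
\end{equation}
Its derivatives are
\begin{gather}
\frac{\Phi_x}\kappa=\beta+\ln\frac{1-x}x+K\ln\frac{1-x-y}{1-x},\qquad
\Phi_y=\beta+\ln\frac{1-y}y+k\ln\frac{1-x-y}{1-y}+\ell\ln\frac{1-2y}{1-y},
\label{eq:grad}\\
\begin{gathered}
-\Phi_{xx}=\frac\kappa{x(1-x)}+\frac{ky}{(1-x)(1-x-y)},\qquad-\Phi_{xy}=\frac k{1-x-y},\\
-\Phi_{yy}=\frac1{y(1-y)}+\frac{kx}{(1-y)(1-x-y)}+\frac\ell{(1-y)(1-2y)} .
\end{gathered}
\label{eq:hess}
\end{gather}
All second derivatives are negative. The critical points of $\Phi$ are the BP fixed points of Ref.~\cite{FZ}, under the substitution $1-q_{\rm ab}=x/(1-y)$, $1-q_{\rm ba}=y/(1-x)$, $1-q_{\rm bb}=y/(1-y)$. At such a point the Bethe free energy density $f$ satisfies $n\Phi=N\beta(1-f)$.

\subsection{The disordered symmetric (DS) fixed point}

Define $\theta\in(0,1)$ by $\lambda=\theta(1-\theta)^{-K}$, and put $\alpha=\theta/(1+\theta)$. By Eq.~(\ref{eq:grad}), $(\alpha,\alpha)$ is a critical point. It is the unique maximum of the strictly concave function $\Phi(x,x)$. Equation~(\ref{eq:hess}) gives
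\begin{equation}
\det\nabla^2\Phi(\alpha,\alpha)=\frac{\kappa\,[1+(K-1)\theta]\,D(\theta)}{\alpha^2(1-\alpha)^2(1-\theta)(1-\theta^2)},\qquad D(\theta)=1-k\theta+(K-1)\theta^2 .
\label{eq:det}
\end{equation}
The number $\theta_{\rm pf}$ is the smaller root of $D$.

\subsection{Single graph instances}

Put $\mathcal R=(0,11L/K)\times(0,1.3L/K)$. The next statement, proved in Appendix~\ref{app:second}, says that in $\mathcal R$ a single graph follows the Bethe function up to a bounded error. The event in it does not depend on $\beta$.

\begin{proposition}
\label{prop:land}
Let $k\le K/20$, let $\mathcal Q\subset\mathcal R$ be a closed rectangle, and let $\varepsilon>0$. There is $C$ such that, with probability at least $1-\varepsilon$ for large $N$,
\[
C^{-1}\le n\,\lambda^{a+b}Z_{a,b}\,e^{-n\Phi(x,y)}\le C\quad\text{whenever }(x,y)\in\mathcal Q,
\]
and $\lambda^{a+b}Z_{a,b}\le n^Ce^{n\Phi(x,y)}$ for all $a,b$.
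\end{proposition}

We also need some expansion properties, proved in Appendix~\ref{app:graph}. Let
\[
\Pi=\begin{pmatrix}0&1\\1&1-\kappa\end{pmatrix},
\]
indexed by the groups $A,B$. Call a vertex set \emph{pure} if it lies in one group. For pure $X,Y$, let $e(X,Y)$ count the adjacent pairs in $X\times Y$. Put $m(X,Y)=\Pi_{XY}|X||Y|/M$, where $\Pi_{XY}$ is the entry for their groups.

\begin{lemma}
\label{lem:graph}
Let $k\le K/20$. With probability tending to one:
\begin{enumerate}
\item[(G1)] No vertex lies on two cycles of length at most $4$. Every set of $s\le NK^{-1.05}$ vertices spans at most $30s$ edges.
\item[(G2)] All pure $X,Y$ satisfy $(e-m)^2\le C_0L\max(e,m)\max(|X|,|Y|)$.
\item[(G3)] Every independent set satisfies
\[
|F_A|\ge0.99\,|A|e^{-v}-a-C_0L^2M,\qquad|F_B|\le1.01\,ne^{-u-(1-\kappa)v}+C_0L^2M .
\]
\end{enumerate}
\end{lemma}

\section{Exponential waiting times}
\label{sec:traps}

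This section proves parts (a) and (b) of Theorem~\ref{thm:main}. The total jump rate is at most $Cn$. Comparison with the stationary chain shows that a chain started from $\mu(\cdot\,|\,\mathcal S)$ satisfies
\begin{equation}
\mathbb P(\text{visit }\mathcal S'\text{ by time }t)\le(1+Cnt)\,\mu(\mathcal S')/\mu(\mathcal S).
\label{eq:bottle}
\end{equation}

\subsection{Paramagnetic and anti-ferromagnetic traps}

Let $\lambda<L$ and $\beta\ne\bpf$. Since $\lambda\ge\theta e^{K\theta}$, we have $\alpha<\theta<L/K$, so $(\alpha,\alpha)\in\mathcal R$. If $D$ has real roots, the larger one is at least $(K-1)^{-1/2}>\theta$. Hence $D(\theta)\ne0$.

Start the chain from $\mu(\cdot\,|\,\mathcal P)$, where $\mathcal P=\{|x-y|\le1/|A|\}$. By Proposition~\ref{prop:land}, $Z\mu(\mathcal P)=e^{n\Phi(\alpha,\alpha)+o(n)}$, and the initial densities concentrate at $(\alpha,\alpha)$.

If $D(\theta)>0$, then $(\alpha,\alpha)$ is a strict local maximum of $\Phi$. A small square around it contains no ordered configuration. The configurations within one flip of its boundary have measure at most $e^{-cn}\mu(\mathcal P)$. Equation~(\ref{eq:bottle}) gives an exponential first-passage time.

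If $D(\theta)<0$, then $(\alpha,\alpha)$ is a saddle. Its direction of increase has coordinates of opposite signs, because all entries of the Hessian are negative. By Proposition~\ref{prop:land}, the set $\mathcal T=\{y-x>1/|A|\}$ therefore has $\mu(\mathcal T)\ge e^{cn}\mu(\mathcal P)$. It can be entered only from $\mathcal P$, and neither set contains an ordered configuration. Let $\Theta$ be the mean exit time from $\mathcal T$, and let $q$ denote the jump rates. The identity $\mu(\cL\Theta)=0$ reads
\[
\sum_{I\in\mathcal P}\sum_{I'\in\mathcal T}\mu(I)\,q(I,I')\,\Theta(I')=\mu(\mathcal T).
\]
Conditioning on the first jump shows that the mean first-passage time is at least $\mu(\mathcal T)/(Cn\mu(\mathcal P))$, which is exponential.

\subsection{Glassy traps}

Now let $\lambda\ge L$, with $\beta=\bpf$ allowed. We use an independent set of density slightly above $L/K$, the density beyond which the independent sets of unplanted random graphs shatter~\cite{CE}.

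Take $x=y=1.25L/K$, up to rounding, and condition the pairing model on a given set $I_0$ with these densities being independent. Call a vertex outside $I_0$ \emph{loose} if it has fewer than $L/100$ neighbors in $I_0$. Its number of such neighbors is asymptotically binomial with mean at least $1.25L$, so it is loose with probability at most $K^{-1.18}$. The half-edges paired with $I_0$ form independent uniform subsets of the three classes of remaining half-edges. The indicators of looseness are thus negatively associated~\cite{DR}, and with probability $1-o(1)$ at most $NK^{-1.15}$ vertices are loose. By Markov's inequality and Proposition~\ref{prop:land}, the graph contains such a set $I_0$ with high probability.

Put $s=\lceil NK^{-1.1}\rceil$. Any $s$ vertices outside $I_0$ send at least $sL/200$ edges to $I_0$. By (G1) they have at least $sL/10^4$ neighbors there. Let $\mathcal S=\{I\subseteq I_0\}$, which has total weight $(1+\lambda)^{|I_0|}$. Then
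\[
\frac{\mu(|I\setminus I_0|=s)}{\mu(\mathcal S)}\le\binom Ns\lambda^s(1+\lambda)^{-sL/10^4}\le\bigl[eK^{1.1}(1+\lambda)^{1-L/10^4}\bigr]^s\le e^{-s}.
\]
An ordered $I$ with $|I\setminus I_0|<s$ has $a\le|I_0|/20+s$, and hence $|I|\le|I_0|/8$. There are at most $4^{|I_0|}$ such sets, so their measure is at most $(4\lambda^{-7/8})^{|I_0|}\mu(\mathcal S)$. A trajectory from $\mathcal S$ to an ordered configuration must visit one of these two families. Equation~(\ref{eq:bottle}) gives $T(\beta)\ge e^{cN}$, which completes part (a).

If $w\ge L$, then $\theta_{\rm pf}\ge1/k\ge L/K$, so $e^{\bpf}\ge\theta_{\rm pf}e^{K\theta_{\rm pf}}\ge L$. The glassy trap is then present at $\bpf$, which proves part (b).

\section{Local stability analysis}
\label{sec:stab}

We now show that mean field stability implies a spectral gap. Let $U$ be a smooth convex function on $\mathbb R^2$, and let $\nu(I)\propto\mu(I)e^{-MU(u,v)}$. Consider the chain with removal rate $1$ and insertion rates $c_i(I)=\nu(I+i)/\nu(I)$. In this section $\cL$ and $\cE=\cE_\nu$ refer to that chain. Given $I$, the rate $c_i$ depends only on the group of $i$, so $c_X$ is defined for pure $X\subseteq F$. Put
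\[
r(X)=M^{-1}\sum_{i\in X}c_i,\qquad r_A=r(F_A),\qquad r_B=r(F_B).
\]

\begin{proposition}
\label{prop:gap}
Assume (G1) and (G2), and suppose that $c_i\le L^{-5}$ always. Suppose also that every $I$ with $r_A+r_B\le40L$ satisfies $\nabla^2U+\Pi\succeq0$ or $r_Ar_B\le1/16$. Then $\Var_\nu f\le2\cE_\nu(f)$ for all $f$, once $N$ is large in terms of $K$ and of bounds on the second and third derivatives of $U$.
\end{proposition}

\subsection{Bochner identity}

For distinct nonadjacent $i,j\in F$ put $c_{ij}=\nu(I+i+j)/\nu(I)$, and put $c_{ij}=0$ otherwise. We start from the identity~\cite{KKO,GJMPPS}
\begin{equation}
\nu[(\cL f)^2]=\cE(f)+\cH(f)+\nu\Bigl[\sum_{i,j\in F}(c_ic_j-c_{ij})\nabla_if\,\nabla_jf\Bigr],\qquad
\cH(f)=\nu\Bigl[\sum_{i,j}c_{ij}(\nabla_i\nabla_jf)^2\Bigr].
\label{eq:boch}
\end{equation}
To check it, write $\nu[(\cL f)^2]=-\nu[\sum_ic_i\nabla_if\,\nabla_i\cL f]$ and use
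\[
\nabla_i\cL f=-\nabla_if+\cL^{(i)}\nabla_if+\sum_{j\in F}(c_{ij}/c_i-c_j)\nabla_jf .
\]
Here $\cL^{(i)}$ generates the chain on $\{I:i\in F(I)\}$ with removal rate $1$ and reversible weights $\nu(I+i)$.

Put $\zeta_i=\sqrt{c_i}\,\nabla_if$ for $i\in F$, so that $\cE(f)=\nu\|\zeta\|^2$. Let $\bar\zeta\in\mathbb R^2$ have the components $M^{-1/2}\sum_i\sqrt{c_i}\,\zeta_i$, summed over $F_A$ and over $F_B$ respectively. For distinct nonadjacent $i,j$ we have $1-c_{ij}/(c_ic_j)=U_{ij}/M+O(n^{-2})$, where $U_{ij}$ is the entry of $\nabla^2U$ for their groups. The diagonal terms in Eq.~(\ref{eq:boch}) are nonnegative. Hence
\begin{equation}
\nu[(\cL f)^2]\ge\bigl(1-O(1/n)\bigr)\cE(f)+\cH(f)+\nu\Bigl[\bar\zeta^{\top}(\nabla^2U)\bar\zeta+\sum_{i\sim j}\sqrt{c_ic_j}\,\zeta_i\zeta_j\Bigr],
\label{eq:boch2}
\end{equation}
where the sum runs over ordered adjacent pairs in $F$.

\subsection{Vertices with many free neighbors}

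For $j\in F$ let $d_j=\sum_{i\in F,\,i\sim j}c_i$, and call $j$ \emph{heavy} if $d_j\ge4L$. A heavy vertex is blocked quickly, and this lets $\cH$ pay for its edges. We claim that
\begin{equation}
\nu\Bigl[\sum_{j\text{ heavy}}\ \sum_{i\in F,\,i\sim j}2\sqrt{c_ic_j}\,|\zeta_i\zeta_j|\Bigr]\le L^{-5/2}\bigl[7\cE(f)+12\cH(f)\bigr].
\label{eq:heavy}
\end{equation}
Each summand is at most $L^{-5/2}(c_i\zeta_j^2/d_j+d_j\zeta_i^2)$. The first of these terms sums to at most $\|\zeta\|^2$. It remains to bound the mean of $\sum d_j\zeta_i^2$ by $6\cE+12\cH$.

Let $\pi$ be a product measure on the subsets $X$ of a finite set, with odds $c_l\le1$ and $d=\sum_lc_l$. Every function $g$ satisfies
\begin{equation}
d\,\pi(\emptyset)g(\emptyset)^2\le5\bigl[\cE_\pi(g)+de^{-d/2}\pi(g^2)\bigr].
\label{eq:star}
\end{equation}
Indeed, expand $g=\sum_X\hat g_X\phi_X$ in the orthonormal product basis. Then $\cE_\pi(g)\ge\sum|X|\hat g_X^2$ and $\pi(\emptyset)\phi_X(\emptyset)^2=\pi(X)$. Put $\epsilon=d\pi(\emptyset)\le de^{-d/2}$. By Cauchy--Schwarz,
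\[
\pi(\emptyset)g(\emptyset)^2\le\bigl[\cE_\pi(g)+\epsilon\pi(g^2)\bigr]\,\pi\Bigl(\frac1{|X|+\epsilon}\Bigr).
\]
The last factor is at most $1/d+2\int_0^1\pi(t^{|X|})\,dt\le5/d$, since $\pi(t^{|X|})\le e^{-(1-t)d/2}$. This proves Eq.~(\ref{eq:star}).

Fix adjacent $i,j$. Let $S$ consist of the neighbors of $j$, except $i$ and those that lie on a triangle with $j$. By (G1) at most three neighbors are excluded, and $S+i$ is independent. Partition $\{I:i\in F(I)\}$ according to $I_0=I\setminus S$. A class consists of the sets $I_0\cup X$ with $X\subseteq S\cap F(I_0)$. Its weights $\nu(I+i)$ are proportional, up to factors $1+O(1/n)$, to the product measure with odds $c_l(I_0)$.

The vertex $j$ can be free only when $X=\emptyset$. If it is heavy there, then $d\ge d_j-3L^{-5}$ and $de^{-d/2}\le1/K$. Apply Eq.~(\ref{eq:star}) to $g=\nabla_if$, and sum over these classes and over $i,j$. Each $i$ has $K$ neighbors $j$, and each pair $i,l$ has at most two common neighbors. The sum is therefore at most $6(\cE+2\cH)$, which proves Eq.~(\ref{eq:heavy}).

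\subsection{Coherent and incoherent perturbations}

Fix $I$. Let $\vartheta=1$ if $r_A+r_B\le40L$, and $\vartheta=0$ otherwise. We shall delete some heavy vertices from $F$, leaving a set $F'$, so that the matrices on $F\times F$
\[
Q_{ij}=\sqrt{c_ic_j}\;\mathbf 1[i\sim j,\ i,j\in F'],\qquad\bar Q_{ij}=\sqrt{c_ic_j}\;\Pi_{ij}/M
\]
satisfy
\begin{equation}
\|Q-\vartheta\bar Q\|=o_K(1).
\label{eq:trim}
\end{equation}
We use the following result of Bilu and Linial~\cite[Lemma 3.3]{BL}. Suppose a symmetric matrix $P$ has zero diagonal and rows of $\ell^1$ norm at most $K$, and that $|\mathbf 1_X^\top P\mathbf 1_Y|\le\epsilon\sqrt{|X||Y|}$ for all disjoint $X,Y$. Then $\|P\|\le C_0\epsilon\,[1+\ln(K/\epsilon)]$. We take $\epsilon=C_0L^{-3/2}$, so the bound is $o_K(1)$. It suffices to test pure sets with $|X|\le|Y|$. Note also that (G2) implies
\begin{equation}
e\ge2m\ \text{ or }\ e\le m/2\quad\Longrightarrow\quad\max(e,m)\le C_0L\max(|X|,|Y|).
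\label{eq:dev}
\end{equation}

\emph{The case $\vartheta=1$.} Delete the vertices with $d_j>160L$. For pure $X,Y\subseteq F'$ with $|X|\le|Y|$ we have $c_Y\max(e,m)\le160L|X|$. Then (G2) gives $c_Xc_Y(e-m)^2\le C_0L^{-3}|X||Y|$. The diagonal of $\bar Q$ is $O(1/n)$, so the restriction of $Q-\bar Q$ to $F'$ has norm $o_K(1)$.

A deleted vertex has more than $80L/c_Y$ neighbors in $Y$, for $Y=F_A$ or $Y=F_B$. Let $X\neq\emptyset$ be the set of such vertices in one group. Then $e(X,Y)\ge80L|X|/c_Y$, which is at least $2|X||Y|/M\ge2m$ and at least $L^6|X|$. By Eq.~(\ref{eq:dev}), $e\le C_0L|Y|$, and so $|X|\le C_0LM$. Thus $r(F\setminus F')\le C_0L^{-4}$. The deleted rows and columns of $\bar Q$ have squared Frobenius norm at most $2r(F\setminus F')r(F)=o_K(1)$. This proves Eq.~(\ref{eq:trim}).

\emph{The case $\vartheta=0$.} Delete all heavy vertices. Choose $Y\in\{F_A,F_B\}$ with $r(Y)>20L$, and take $X=F'\cap B$. Then $e\le4L|X|/c_Y$, while $m\ge19L|X|/c_Y\ge L^6|X|$. By Eq.~(\ref{eq:dev}), $m\le C_0L|Y|$, and so $|F'\cap B|\le C_0LM$.

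Now take pure $X,Y\subseteq F'$, not both in $A$, with $|X|\le|Y|$. Then $|X|\le C_0LM$, so $m\le C_0L|Y|$, and Eq.~(\ref{eq:dev}) gives $e\le C_0L|Y|$. Also $c_Ye\le4L|X|$. Hence $c_Xc_Ye^2\le C_0L^{-3}|X||Y|$, which proves Eq.~(\ref{eq:trim}) in this case too.

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We have $\zeta^\top\bar Q\zeta=\bar\zeta^\top\Pi\bar\zeta$. Equations~(\ref{eq:boch2}), (\ref{eq:heavy}) and (\ref{eq:trim}) therefore give
\[
\nu[(\cL f)^2]\ge\tfrac34\cE(f)+\nu\bigl[\bar\zeta^\top(\nabla^2U+\vartheta\Pi)\bar\zeta\bigr].
\]
By Cauchy--Schwarz, $\bar\zeta^\top\Pi\bar\zeta\ge-\sqrt{r_Ar_B}\,\|\zeta\|^2$. The hypotheses and the convexity of $U$ make the last term at least $-\cE(f)/4$. So every nonzero eigenvalue of $-\cL$ is at least $1/2$. The chain is irreducible, and the claim follows.
\end{proof}

\section{The graph ensembles with $20\le K/\Kba\le\ln K-7\ln\ln K$}
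\label{sec:fast}

This section proves Theorem~\ref{thm:scaling}. We work on the events of Proposition~\ref{prop:land} and Lemma~\ref{lem:graph}. Put $\Delta\beta=\beta-\bpf$. All estimates are uniform in $|\Delta\beta|\le\delta$, where $\delta$ will be decreased finitely many times. Since $k\ge K/L$, Eq.~(\ref{eq:bpf}) gives, for small $\delta$,
\begin{equation}
|K\alpha-w|\le0.01,\qquad0.999\,we^w\le K\lambda\le1.001\,we^w,\qquad\lambda\le2L^{-6}.
\label{eq:par}
\end{equation}

\subsection{Free energy barrier}

Define $\varphi(u)=K\max_y\Phi(u/k,y)$, and let $v(u)/K$ be the maximizer. The DS point is $u_{\rm DS}=k\alpha$, which is within $0.001$ of $1$.

\begin{lemma}
\label{lem:shape}
We have $\varphi''<1.1$ on $(0,L]$ and $\varphi'\le L$ on $[L,k)$. For $0<u\le10$, the point $(u/k,v(u)/K)$ lies in $\mathcal R$, and
\[
\varphi'(u)=(u-u_{\rm DS})(u-u_{\rm MP})\,\omega(u,\beta).
\]
Here $\omega$ is positive and continuous, and $(u_{\rm DS}-u_{\rm MP})/\Delta\beta$ has a positive finite limit as $\Delta\beta\to0$.
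\end{lemma}

\begin{proof}
Equation~(\ref{eq:grad}) gives $\varphi'(u)\le\ln(\lambda k/u)$, which is at most $L$ for $u\ge L$. It also gives $\lambda\ge ye^{\ell y}$ at the maximizer, so $v(u)\le1.1L$. Since $10/k<11L/K$, the claim about $\mathcal R$ follows. For $u\le L$, Eq.~(\ref{eq:hess}) yields
\[
\varphi''=-\frac{1+e_1}u+\frac{(1+e_2)\,v}{1+(1-\kappa)v},\qquad v'=-\frac{(1+e_3)\,v}{1+(1-\kappa)v}.
\]
The $e_j(u,v)$ and their first derivatives are bounded by $L^{C_0}/K$. Thus $\varphi''<1.1$ and $-1.1<v'<0$. As $v(u_{\rm DS})\ge19.99$, we get $v\ge10$ on $(0,10]$. On that interval
\[
(u\varphi'')'=\frac v{1+(1-\kappa)v}+\frac{uv'}{[1+(1-\kappa)v]^2}+o_K(1)>\frac12 .
\]
At $\bpf$, Eq.~(\ref{eq:det}) gives $\varphi'(u_{\rm DS})=\varphi''(u_{\rm DS})=0$. Hence $\varphi'''(u_{\rm DS})>0$, and $\varphi'>0$ elsewhere on $(0,10]$. For nearby $\beta$ we still have $\varphi'(u_{\rm DS})=0$, and $\varphi'\to\infty$ uniformly as $u\to0$. Since $\theta_{\rm pf}$ is a simple root of $D$, the ratio $\varphi''(u_{\rm DS})/\Delta\beta$ has a positive limit. The implicit function theorem, applied to $\varphi'(u)/(u-u_{\rm DS})$, finishes the proof.
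\end{proof}

Let $u_-\le u_+$ be the two zeros. The barrier is
\begin{equation}
N\Gamma(\beta)=M\,[\varphi(u_-)-\varphi(u_+)].
\label{eq:Gamma}
\end{equation}
Integrating $\varphi'$ shows that $\Gamma/|\Delta\beta|^3$ has a positive finite limit. Summing Proposition~\ref{prop:land} over $b$ gives
\begin{equation}
\mu(|I\cap A|=a)\asymp Z^{-1}n^{-1/2}e^{M\varphi(u)}
\label{eq:marg}
\end{equation}
on any prescribed compact subinterval of $(0,10]$. The upper bound $Z^{-1}n^Ce^{M\varphi(u)}$ holds everywhere. For small $\delta$ we have $\varphi(10)>\max_{u\le3}\varphi(u)$, so
\begin{equation}
\mu(u\le3)\le e^{-cn}.
\label{eq:small}
\end{equation}
The width of the barrier is $\sigma=[n(|\Delta\beta|+n^{-1/3})]^{-1/2}$. It satisfies
\begin{equation}
n\sigma^2(|\Delta\beta|+\sigma)\asymp1,\qquad n\sigma^2e^{N\Gamma}\asymp\tau_N .
\label{eq:sigma}
\end{equation}

We shall use the following identity, which is checked edge by edge:
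\begin{equation}
\cE(gf)=-\mu(g^2f\cL f)+\sum_I\sum_{i\in F(I)}\mu(I+i)\,f(I)f(I+i)\,(\nabla_ig)^2 .
\label{eq:ims}
\end{equation}
Applied to $\Theta>0$ and $f/\Theta$ in place of $f$ and $g$, it gives
\begin{equation}
\cE(f)\ge\mu\bigl(-f^2\,\cL\Theta/\Theta\bigr).
\label{eq:lyap}
\end{equation}

For the lower bounds, let $f$ equal $1$ for $u\le u_+$ and $0$ for $u\ge u_++\sigma$, and be linear in between. By Lemma~\ref{lem:shape} and Eq.~(\ref{eq:sigma}), $M\varphi$ varies by $O(1)$ within distance $2\sigma$ of $u_-$ or $u_+$. Equation~(\ref{eq:marg}) gives
\[
\frac{\mu(f^2)}{\cE(f)}\ge\frac{\mu(u_--\sigma\le u\le u_-)}{N(M\sigma)^{-2}\,\mu(|u-u_+|\le2\sigma)}\ge c\,\tau_N .
\]
With Eq.~(\ref{eq:small}) this proves $\trel\ge c\tau_N$, and hence $\tmix\ge c\tau_N$. Next take $\Theta$ in Eq.~(\ref{eq:lyap}) to be the mean first-passage time plus a constant tending to zero. Since $f$ vanishes on ordered configurations, $\cE(f)\ge\mu(f^2)/T(\beta)$. So $T(\beta)\ge c\tau_N$.

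For the upper bounds, put $\xi_1=\ln[\frac54\max(u,1)]$, $\xi_2=w-v$ and $\xi=\min(\xi_1,\xi_2)$. Cover the square $0\le u,v\le K$ by
\[
O_1=\{u<3\},\qquad O_2=\{u>2.5,\ \xi<w-1\},\qquad O_3=\{\xi>w-2\}.
\]
We treat these three regions in turn.

\subsection{The region of the DS and MP fixed points}

We prove that
\begin{equation}
\mu(f^2)\le C\tau_N\,\cE(f)\qquad\text{for $f$ supported in }O_1 .
\label{eq:O1}
\end{equation}
Define a probability density $p$ and probability measures $\nu_z$ by
\[
p(z)\,\nu_z(I)=\mu(I)\sqrt{M/\pi}\;e^{-M(u-z)^2},\qquad z\in\mathbb R .
\]
Then $\mu=\int p(z)\nu_z\,dz$. Since Eq.~(\ref{eq:dir}) is linear in the measure, also $\cE=\int p(z)\cE_{\nu_z}\,dz$.

Let $-1\le z\le4$. The insertion rates of $\nu_z$ are at most $e^8\lambda\le L^{-5}$, and $U=(u-z)^2$ satisfies $\nabla^2U+\Pi\succeq0$. So Proposition~\ref{prop:gap} applies. It gives $\Var_{\nu_z}(a)\le2N$. The function $\bar f(z)=\nu_z(f)$ therefore obeys
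\begin{equation}
\bar f'(z)^2=4\operatorname{Cov}_{\nu_z}(f,a)^2\le16N\,\cE_{\nu_z}(f).
\label{eq:deriv}
\end{equation}

By Lemma~\ref{lem:shape}, $\varphi(u)-(u-z)^2$ is uniformly concave on $(0,L]$ and decreasing beyond $L$. Its maximizer $u(z)$ solves $\varphi'(u)=2(u-z)$. It is smooth, has positive derivative, and fixes $u_\pm$. Since $\varphi'(u)\le1.1u$ on $[u_{\rm DS},L]$, we have $u(4)<9$. Let $W(z)$ be the maximum value. Equation~(\ref{eq:marg}) and Laplace's method give $p(z)\asymp Z^{-1}\sqrt n\,e^{MW(z)}$ on $[-1,4]$.

We have $W(u_\pm)=\varphi(u_\pm)$ and $W'(z)=\varphi'(u(z))$. So $W'$ equals $(z-u_-)(z-u_+)$ times a positive factor bounded above and below. By Eq.~(\ref{eq:sigma}), $M|W'|\ge c/\sigma$ at distance at least $\sigma$ from both zeros. The integral of $e^{\pm MW}$ over any subinterval is thus at most $C\sigma$ times its maximum there. Consequently
\[
J:=\sup_t\int_{-1}^tp\,dz\int_t^4\frac{dz}p\le C\sigma^2e^{N\Gamma}.
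\]
Hardy's inequality~\cite{Muck} states that $\int_{-1}^4g^2p\le4J\int_{-1}^4g'^2p$ whenever $g(4)=0$. Apply it to $\bar f$ times the cutoff that equals $1$ up to $z=3.5$ and falls linearly to $0$ at $z=4$. For $f$ supported in $O_1$, the Gaussian kernel gives
\[
\mu(f^2)\le2\int_{-1}^{3.5}p\,\bigl[\Var_{\nu_z}f+\bar f^2\bigr]dz,\qquad\int_{3.5}^4p\,\bar f^2dz\le e^{-M/4}\mu(f^2).
\]
Together with Eq.~(\ref{eq:deriv}), this yields $\mu(f^2)\le C(1+NJ)\cE(f)+CJe^{-M/4}\mu(f^2)$. Choose $\delta$ so that $N\Gamma\le M/8$. The last term is then absorbed, and Eq.~(\ref{eq:O1}) follows from Eq.~(\ref{eq:sigma}).

\subsection{Evolution towards the CP phase}

We prove that
\begin{equation}
\cE(f)\ge cn\,\mu(f^2)\qquad\text{for $f$ supported in }O_2 .
\label{eq:O2}
\end{equation}
For the original chain, $\cL u=r_A-u$ and $\cL v=r_B-v$. Write $s=\xi_2$. By (G3) and Eq.~(\ref{eq:par}),
\[
r_A\ge0.98\,e^s-\lambda u-o_K(1),\qquad r_B\le1.02\,w\,e^{1+(1-\kappa)s-u}+o_K(1).
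\]
Consider a configuration in $O_2$. If $\xi_1\le\xi+0.05$, then $e^s\ge1.18u$, and so $\cL\xi_1\ge0.1$.

If $\xi_2\le\xi+0.05$, then $v\ge0.95$ and $u\ge\max(2.5,\,0.76e^s)$. We claim that $(w/v)e^{1+(1-\kappa)s-u}\le0.83$.
\begin{itemize}
\item For $s\le0$ it is at most $e^{-1.5}$.
\item For $0\le s\le2$ we have $w/v\le10/9$ and $1+s-u\le-0.3$.
\item For $s\ge2$ we have $w/v=1+s/v\le e^s$ and $1+2s-u\le-0.6$.
\end{itemize}
Hence $\cL\xi_2=v-r_B\ge0.1$.

Let $\Xi=-\gamma^{-1}\ln(e^{-\gamma\xi_1}+e^{-\gamma\xi_2})$. Up to $O(1/n)$, $\cL\Xi$ is a convex combination of the bounded quantities $\cL\xi_1$ and $\cL\xi_2$. An index with $\xi_j>\xi+0.05$ has weight at most $e^{-\gamma/20}$. For a large constant $\gamma$ we get $\cL\Xi\ge0.05$ on $O_2$. A flip changes $\Xi$ by $O(1/n)$, so $\Theta=e^{-\epsilon n\Xi}$ satisfies $-\cL\Theta/\Theta\ge(0.05\epsilon-C\epsilon^2)n$ there. For small $\epsilon$, Eq.~(\ref{eq:lyap}) gives Eq.~(\ref{eq:O2}).

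\subsection{The CP phase}

We prove that
\begin{equation}
\mu(f^2)\le2\cE(f)\qquad\text{for $f$ supported in $O_3$ with }\mu(f)=0 .
\label{eq:O3}
\end{equation}
The idea is to remove the other phases by a convex penalty. Choose a smooth convex $G$ with $G=0$ on $(-\infty,0]$ and $G'=1$ on $[1,\infty)$. Put $U(u,v)=G(3wv+3w+1-u)$.

The insertion rates of the resulting measure $\nu$ are $\lambda e^{G'}$ on $A$ and $\lambda e^{-3wG'}$ on $B$, up to factors $1+O(1/n)$. They are at most $L^{-5}$, and $r_A\le3e^w$. Moreover
\[
r_B\le2we^{-2w}+C_0L^{-4}.
\]
For $u\le3w$ this holds because $G'=1$, and for $u\ge3w$ it follows from (G3). If $r_A\le40L$, then $r_Ar_B\le6we^{-w}+C_0L^{-3}\le1/16$. So Proposition~\ref{prop:gap} applies to $\nu$.

On $O_3$ we have $v<2$ and $u>0.8e^{w-2}>9w+2$. Hence $U$ vanishes on $O_3$ and on all neighboring configurations, where $\nu$ is therefore proportional to $\mu$. This proves Eq.~(\ref{eq:O3}). The same inequalities show that all configurations in $O_3$ are ordered.

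\subsection{Relaxation time and first-passage time}

We join the three estimates by the localization method familiar from Schr\"odinger operators~\cite{Simon}. Choose nonnegative Lipschitz functions $\chi_j(u,v)$, supported in $O_j$, with $\chi_1^2+\chi_2^2+\chi_3^2=1$. The closures of $O_1$ and $O_3$ are disjoint, so all $\chi_j$ are locally constant off the support of $\chi_2$. Choose a Lipschitz function $0\le\rho\le1$, supported in $O_2$, that equals $1$ on a neighborhood of that support.

Suppose $-\cL f=\gamma f$ with $\gamma\le1$, and put $g=e^{\epsilon n\rho}-1$. Equations~(\ref{eq:O2}) and (\ref{eq:ims}) give
\[
cn\,\mu(g^2f^2)\le\cE(gf)\le\mu(g^2f^2)+C\epsilon^2n\,\mu\bigl((1+g)^2f^2\bigr).
\]
For small $\epsilon$ this implies $\mu(g^2f^2)\le\mu(f^2)$. Thus
\begin{equation}
\mu(f^2\mathbf 1[\rho=1])\le e^{-c_1n}\mu(f^2),
\label{eq:agmon}
\end{equation}
with a constant $c_1>0$ that stays fixed when $\delta$ is decreased.

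We may assume $\trel\ge1$. Let $f\ne0$ be a combination of the constant function and an eigenfunction with eigenvalue $1/\trel$, chosen so that $\mu(\chi_3f)=0$. Apply Eqs.~(\ref{eq:O1}), (\ref{eq:O2}) and (\ref{eq:O3}) to the functions $\chi_jf$, and then use Eqs.~(\ref{eq:ims}) and (\ref{eq:agmon}):
\[
\mu(f^2)\le C\tau_N\sum_j\cE(\chi_jf)\le C\tau_N\bigl(\trel^{-1}+Ce^{-c_1n}\bigr)\mu(f^2).
\]
Choose $\delta$ so that $N\Gamma\le c_1n/2$. It follows that $\trel\le C\tau_N$. The standard bound $\tmix\le\trel\ln(4/\min\mu)$ gives $\tmix\le CN\tau_N$.

Finally, Eq.~(\ref{eq:agmon}) for $f=1$ and Eq.~(\ref{eq:small}) give $\mu(O_3)\ge1-e^{-cn}$. From any configuration the chain is therefore ordered after time $\tmix$ with probability at least $1/2$. Hence $T(\beta)\le2\tmix$. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:scaling}.

\section{Conclusion and outlook}
\label{sec:out}

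For large $K$ and $\Kba\le K/20$, at most one fixed temperature leads from every initial configuration to the planted phase in polynomial mean time. Such a temperature exists above the threshold $\Kba\sim K/\ln K$ and not below it. The threshold has a simple meaning. The instability needs a density of empty vertices close to $1/\Kba$, and glassy traps appear at a density close to $(\ln K)/K$. Fast crystallization occurs when the instability comes first.

Several questions remain. Our $K_0$ is large and not explicit, so the ensembles with $K=5$ and $K=10$ simulated in Ref.~\cite{FZ} are not covered. Neither are $\Kba>K/20$ and, at $\bpf$, the window $\ln K-7\ln\ln K<K/\Kba<\ln K$. At $\bpf$ we have the exact order of $\trel$, but we place $T$ and $\tmix$ only between $N^{1/3}$ and $N^{4/3}$. We expect the lower value to be correct.

The lower bounds concern mean times of this particular dynamics. Slightly above $\bpf$, a positive fraction of the trajectories from a paramagnetic start may well crystallize quickly. Our glassy traps also use a specially chosen start. It would be interesting to know whether simulated annealing from the full vertex cover has the same threshold $K/\ln K$.

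\appendix

\section{Fluctuations of the free energy landscape}
\label{app:second}

We prove Proposition~\ref{prop:land}. By Stirling's formula, $\lambda^{a+b}\E Z_{a,b}\asymp n^{-1}e^{n\Phi}$ on $\mathcal Q$, and this mean is at most $n^Ce^{n\Phi}$ everywhere. Markov's inequality gives the global upper bound. It remains to bound $Y_{a,b}=Z_{a,b}/\E Z_{a,b}$ above and below on $\mathcal Q$. At a single point we use small subgraph conditioning, as Ref.~\cite{MWW} does for bipartite graphs. A continuity estimate then makes the bound uniform.

\subsection{Second moment}

Consider two independent sets with densities $(x,y)$ and $(x',y')$ in $\mathcal R$. Let their intersection have densities $xx'+d_A$ in $A$ and $yy'+d_B$ in $B$. Label each vertex by its pair of membership indicators, and let $\pi_A,\pi_B$ be the empirical laws of the labels. Let $\gamma_{AB},\gamma_{BB}$ be the empirical laws of the labels at the two ends of an oriented edge of each kind.

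These data have five free integer parameters. Two are the sizes of the intersection. The other three count edges with one end in each set: two orientations between $A$ and $B$, and one count inside $B$. Their contribution to $\E[Y_{a,b}Y_{a',b'}]$ is $n^{O(1)}e^{nS}$, with
\[
S=-\kappa\,\mathsf I(\pi_A)-\mathsf I(\pi_B)-k\bigl[\mathsf I(\gamma_{AB})-\mathsf i(x,y)-\mathsf i(x',y')\bigr]-\tfrac\ell2\bigl[\mathsf I(\gamma_{BB})-\mathsf i(y,y)-\mathsf i(y',y')\bigr].
\]
Here $\mathsf I$ is the mutual information between the two indicators, or between the two ends. The quantity $\mathsf i(x,y)$ is the mutual information between the indicators of disjoint events of probabilities $x$ and $y$. The joint law of those indicators has density
\[
\psi_{x,y}(s,t)=1-\frac{(s-x)(t-y)}{(1-x)(1-y)},\qquad s,t\in\{0,1\},
\]
with respect to the product of its marginals. By Jensen's inequality, the first bracket in $S$ is at least
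\[
-\ln\E_{\pi_A\otimes\pi_B}[\psi_{x,y}\psi_{x',y'}]=-\ln\Bigl[1+\frac{d_Ad_B}{(1-x)(1-y)(1-x')(1-y')}\Bigr]\ge-1.01\,|d_Ad_B| .
\]
Likewise the second bracket is at least $-1.01d_B^2$.

Let $h(t)=(1+t)\ln(1+t)-t$ and $\bar x=\max(x,x')$. The ratio $h(t)/t^2$ is decreasing on $[-1,\infty)$, and $d_A/(xx')\le1/\bar x-1$. Therefore
\[
\mathsf I(\pi_A)\ge xx'\,h\Bigl(\frac{d_A}{xx'}\Bigr)\ge\frac{\ln(1/\bar x)-1}{\bar x}\,d_A^2\ge\frac K{12}\,d_A^2 .
\]
In the same way $\mathsf I(\pi_B)\ge0.75Kd_B^2$. Altogether
\[
S\le-K\bigl[\tfrac\kappa{12}d_A^2-1.01\kappa|d_Ad_B|+0.24d_B^2\bigr],
\]
and the form in brackets is positive definite for $\kappa\le1/20$.

For fixed $d_A,d_B$, the function $S$ is an entropy in the three edge parameters, with negative definite Hessian. It vanishes when the two sets are statistically independent, which is an interior point. That point is thus the unique maximum of $S$, and it is nondegenerate.

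Near the maximum, insert the Stirling series and use Poisson summation to replace the sum over $\mathbb Z^5$ by an integral. Laplace's method gives
\begin{equation}
\E[Y_{a,b}Y_{a',b'}]=\sum_{j=0}^3n^{-j}\Psi_j(x,y,x',y')+O(n^{-4}),
\label{eq:expand}
\end{equation}
locally uniformly on $\mathcal R\times\mathcal R$, with smooth coefficients $\Psi_j$.

We need $\Psi_0$ when $(x',y')=(x,y)$. Put $t=xy/[(1-x)(1-y)]$ and $s=y^2/(1-y)^2$. For two uniform sets of the given sizes, the standardized overlaps in $A$ and $B$ tend to independent standard Gaussians $g_A,g_B$. Now $\E Y^2$ is the mean, over these sets, of the probability that both are independent divided by the product of the two separate probabilities.

This ratio factors over the two pairings. By symmetry and Bayes' rule, each factor is a likelihood ratio for the overlaps of two uniform sets of half-edges. It compares sets conditioned to contain no edge of a fixed pairing with unconditioned sets. The local limit theorem for hypergeometric tables applies to both laws. Between $A$ and $B$, conditioning gives the standardized overlaps $\sqrt Kg_A$ and $\sqrt kg_B$ correlation $t$. Inside $B$, it gives $\sqrt\ell g_B$ variance $1+s$. Hence
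\begin{equation}
\begin{aligned}
\Psi_0&=\frac1{\sqrt{(1-t^2)(1+s)}}\;\E\exp\Bigl[\frac{2t\sqrt{Kk}\,g_Ag_B-t^2(Kg_A^2+kg_B^2)}{2(1-t^2)}+\frac{\ell s\,g_B^2}{2(1+s)}\Bigr]\\
&=\det(1-\mathsf T)^{-1/2},\qquad\qquad
\mathsf T=\begin{pmatrix}0&(K-1)t&0\\(k-1)t&0&\ell t\\ks&0&(\ell-1)s\end{pmatrix}.
\end{aligned}
\label{eq:Psi0}
\end{equation}
Both expressions equal $\{(1+s)[1-(K-1)(k-1)t^2]-\ell s[1+(K-1)t^2]\}^{-1/2}$.

\subsection{Conditioning on short cycles}

We use Janson's theorem~\cite{Janson}. Let $Y\ge0$ have mean one, and let the counts $X_\alpha$ converge jointly to independent Poisson variables $P_\alpha$ with means $m_\alpha$. Suppose that their joint factorial moments under the measure weighted by $Y$ converge to those of independent Poisson variables with means $m_\alpha(1+\delta_\alpha)$. If $\E Y^2\to\exp\sum m_\alpha\delta_\alpha^2<\infty$, then $Y$ converges in law to
\[
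Y_\infty=\prod_\alpha(1+\delta_\alpha)^{P_\alpha}e^{-m_\alpha\delta_\alpha}.
\]

Here $\alpha$ runs over cyclic words in the groups $A,B$, up to reversal, and $X_\alpha$ counts the cycles of that type. The Poisson limits follow from the usual factorial moment count, in which overlapping cycles contribute $O(1/n)$.

Weighting by $Y_{a,b}$ amounts to conditioning on a uniform set of the given sizes being independent. This multiplies the probability of any bounded collection of pairs by $1+o(1)$ times the product of their kernels $\psi$. The indicators at the vertices of disjoint cycles are asymptotically independent. Averaging over them gives a factor $1+\delta_\alpha$ for each cycle, where $\delta_\alpha$ is the product of $-\sqrt t$ over its $AB$ edges and $-\sqrt s$ over its $BB$ edges.

The matrix $\mathsf T$ counts weighted nonbacktracking continuations of the three kinds of oriented edges. The types of length $j$ therefore contribute $\operatorname{tr}\mathsf T^j/(2j)$ to $\sum m_\alpha\delta_\alpha^2$. The entries of $\mathsf T$ are $o_K(1)$, so the total is $-\frac12\ln\det(1-\mathsf T)$, in agreement with Eq.~(\ref{eq:Psi0}). The theorem applies. Since $|\delta_\alpha|\le1/2$,
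\begin{equation}
\E Y_\infty^{-12}=\exp\sum_\alpha m_\alpha\bigl[(1+\delta_\alpha)^{-12}-1+12\delta_\alpha\bigr]\le C\quad\text{uniformly on }\mathcal R .
\label{eq:neg}
\end{equation}

\subsection{Uniformity}

Interpolate $Y_{a,b}$ bilinearly to a function $Y(x,y)$. Taking finite differences of Eq.~(\ref{eq:expand}) in up to four variables gives
\[
\E\iint_{\mathcal Q}\bigl(Y^2+Y_x^2+Y_y^2+Y_{xy}^2\bigr)\,dx\,dy\le C .
\]
We have $\sup_y\int Y_x^2\,dx\le C\iint(Y_x^2+Y_{xy}^2)$, and the same with $x$ and $y$ exchanged. So with probability at least $1-\varepsilon/2$, the supremum of $Y$ and its H\"older constant of exponent $1/2$ are at most some $C_\varepsilon$.

Take a fixed grid of mesh $\epsilon$ in $\mathcal Q$. By Eq.~(\ref{eq:neg}), $Y\ge\epsilon^{1/4}$ at all of its $O(\epsilon^{-2})$ points, except with probability $C\epsilon+o(1)$. Then $Y\ge\epsilon^{1/4}-2C_\varepsilon\epsilon^{1/2}$ throughout $\mathcal Q$. Taking $\epsilon$ small proves Proposition~\ref{prop:land}.

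\section{Expansion properties of the planted graph}
\label{app:graph}

We prove Lemma~\ref{lem:graph}.

(G1) Two short cycles through one vertex form a bounded subgraph with more edges than vertices. The expected number of these is $O(1/n)$. Next fix a set of $s\le NK^{-1.05}$ vertices. Expose its pairs one at a time, starting each $AB$ pair from $A$. The number of edges it spans is dominated by a binomial variable with parameters $Ks$ and $2s/n$. This exceeds $30s$ with probability at most $(Ks/N)^{30s}\le(s/N)^{10s/7}$. A union bound over the at most $(eN/s)^s$ sets of each size finishes the proof.

(G2) Put $s=\max(|X|,|Y|)$. For fixed pure sets, not both in $A$,
\[
\mathbb P(|e-m|\ge s+t)\le2\exp[-c_0\,m\,h(t/m)] .
\]
Between $A$ and $B$ this is the Chernoff bound for a hypergeometric variable. Inside $B$ it is the Bennett-type inequality for uniform regular graphs of Cook, Goldstein and Johnson~\cite[Proposition 2.3(c)]{CGJ}, whose shift of the mean is at most $s$ for large $n$.

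Take $t=C_0(\sqrt{msL}+sL)$ with $C_0$ large. We claim that $c_0mh(t/m)\ge4s\ln(eN/s)$. For $s\ge n/K^3$ this follows from $mh(t/m)\ge t^2/(2m+t)$ and $\ln(eN/s)\le4L$. For smaller $s$ we have $t/m\ge(n/s)^{2/3}$, and it follows from $mh(t/m)\ge\frac t2\ln(t/m)$. A union bound gives $|e-m|\le C_0(\sqrt{msL}+sL)$ for all pairs. Together with $|e-m|\le\max(e,m)$, this implies (G2).

(G3) Fix a vertex set $I$ of size at most $3LM$, and condition on $I\cap B$ spanning no edge. A vertex of $B\setminus I$ has no neighbor in $I$ with probability at most $(1-x)^k(1-y)^\ell\le e^{-u-(1-\kappa)v}$. A vertex of $A$ has no neighbor in $I$ with probability $(1-y)^K+O(1/n)\ge0.995e^{-v}$.

Within each group these events say that disjoint blocks of half-edges avoid independent uniform subsets. They are negatively associated, so Chernoff bounds apply~\cite{DR}. For large $C_0$, each bound in (G3) fails with probability at most $e^{-4L^2M}$. There are at most $e^{3L^2M}$ sets $I$ to consider.

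For a larger independent set, the bound on $F_B$ follows by passing to a subset of size $\lceil2LM\rceil$, which can only enlarge $F_B$. The number $|F_A|+a$ depends only on $I\cap B$, and its bound is trivial when $v\ge L$. This proves (G3).

\end{document}
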